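\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{coro}{\textbf{Corollary}}
\theoremstyle{definition}
\newtheorem{defi}{\textbf{Definition}}
\theoremstyle{remark}
\newtheorem{rem}{\textbf{Remark}}

\begin{document}

\title{A Tail-Ratio Approach for Error Analysis on Censored Queue-Length Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-latency wireless systems are judged by the tail of their queue-length distribution, which is hard to compute under buffer-aware scheduling. Li and Chen approximate this tail by a censored Markov chain. Their main theorem bounds the limiting accumulated logarithmic error of the approximation when the stationary tail of the ergodic queue is $e^{-\theta k+bk^p}$ with $\theta>0$ and $p<1$. Its proof takes three lemmas and three appendices. In this paper, the whole theorem is obtained from one application of dominated convergence, with no auxiliary lemma and no case distinction. The argument needs only that the ratio of consecutive tail probabilities tends to $e^{-\theta}$, and it identifies the limit as $-\sum_{j\geq1}\ln(1-e^{-j\theta})$. As an application, we determine the limit for generalized Pareto and generalized extreme value tails with nonnegative shape parameter. This confirms the result of Li and Chen for the former and corrects their result for the latter.
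\end{abstract}

\begin{IEEEkeywords}
Buffer-aware scheduling, censored Markov chain, tail ratio, dominated convergence, large deviation theory, extreme value theory.
\end{IEEEkeywords}

\section{Introduction}

Reliability targets in low-latency communications are commonly expressed through the queue-length violation probability (QVP). When the scheduler adapts its rate to the backlog, the QVP is the stationary tail of an infinite Markov chain with state-dependent service. Such a chain usually has to be truncated before it can be solved, so it is important to know how much the truncation distorts the tail.

\subsection{Motivation and Limitations of the Existing Proof}

Two families of tools are relevant. The first is asymptotic and describes long queues. It includes effective capacity \cite{ec}, which rests on large deviation theory (LDT), and extreme value theory (EVT) \cite{haan}. The second replaces the chain by a finite one and describes short queues \cite{review}. Within this family, Zhao and Liu \cite{zhao} showed that censoring has the least $\ell_1$ error among all augmentations of a given size. However, an $\ell_1$ error says little about the relative accuracy of very small probabilities.

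Li and Chen \cite{lichen} joined the two families and measured the censoring error on a logarithmic scale. Their main guarantee \cite[Theorem~2]{lichen} gives closed-form bounds on the limit of the accumulated error for LDT-type tails.\footnote{Numbers of statements and equations refer to the version of \cite{lichen} with Appendices A--H.} The only proof we know of is the original one \cite[Appendices A--C, Lemmas 4--6]{lichen}. It splits the error into two parts, removes the first by L'Hospital's rule, and encloses the second between two auxiliary sums. These sums are then estimated from the explicit tail formula, once for general $p$ and again for $p=0$. The argument does not evaluate the limit, and one of its steps depends on the signs of the parameters (see Remark~\ref{rem:compare}).

\subsection{Our Approach and Contributions}

We leave the error as a single sum and index its terms by their distance from the truncation threshold. Each term then converges, and all terms lie below one geometric sequence. Hence the limit can be taken first, and only an explicit series in $\theta$ remains to be estimated. This yields three results.

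\begin{itemize}
\item We give a short proof of \cite[Theorem~2]{lichen} for all of its parameter values. The proof also gives the exact limit and applies whenever the ratio of consecutive tail probabilities converges to a number in $(0,1)$.
\item For an ergodic queue whose stationary distribution has unbounded support, we show that the error is eventually bounded if and only if the upper limit of this ratio is less than one.
\item For EVT-type tails with nonnegative shape parameter, we recover \cite[Theorem~3]{lichen} and correct \cite[Theorem~4]{lichen}, whose three finite upper bounds do not hold as stated.
\end{itemize}

The error measure and the bounds being reproved are due to \cite{lichen}. Our proof shares with theirs the initial substitution of the censored distribution and the elementary inequality \eqref{log}. A reversal of the summation index also appears in their treatment of $p=0$. The remaining tools are classical.

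\subsection{Paper Organization and Notation}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} contains the proof of the main theorem and the boundedness criterion. Section~\ref{sec:evt} treats EVT-type tails, Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:con} closes the paper.

\emph{Notation:} We write $u_k\sim v_k$ if $u_k/v_k\to1$ as $k\to\infty$. We adopt the conventions $-\ln0=+\infty$ and $\ln(c/0)=+\infty$ for $c>0$.

\section{System Model}\label{sec:model}

In this section, we describe the queue and its censored version. The channel, the arrivals, and the scheduling policy enter only through the stationary distribution, so they need not be specified.

\subsection{Queue Model}

As in \cite{lichen}, the queue length $\{q[n]\}$ is an ergodic Markov chain on $\{0,1,\cdots\}$ with stationary probabilities $\pi_k$. We use only that it has a single positive recurrent class, which it enters almost surely. In particular, some $\pi_k$ may vanish. The QVP is
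\begin{equation}
\varepsilon(k)=\sum_{i>k}\pi_i .
\end{equation}
Throughout the paper, $\varepsilon(k)>0$ for every $k$. This is automatic for each tail model considered below.

\subsection{Censored Markov Chain}

Let $\alpha$ be a truncation threshold large enough that $\varepsilon(\alpha)<1$. The censored chain is obtained by watching $\{q[n]\}$ only while it lies in $\{0,\cdots,\alpha\}$. Its stationary probabilities are known to be \cite{zhao}
\begin{equation}\label{cens}
\pi_k^{(\alpha)}=\frac{\pi_k}{1-\varepsilon(\alpha)},\quad 0\leq k\leq\alpha.
\end{equation}
Indeed, by the ergodic theorem \cite[Theorem~1.10.2]{norris}, the stationary probabilities of either chain are its almost sure long-run visit frequencies. A fraction $\pi_k$ of all slots is spent at $k$, and censoring retains a fraction $1-\varepsilon(\alpha)$ of all slots.

\subsection{Classical Tools}

We use dominated convergence for series, also called Tannery's theorem \cite[Theorem~1.34, with counting measure]{rudin}. Suppose that $t_j(\alpha)\to t_j$ for each $j$ as $\alpha\to\infty$. Suppose also that $|t_j(\alpha)|\leq M_j$ for all $j$ once $\alpha$ is large, where $\sum_jM_j<\infty$. Then $\sum_jt_j(\alpha)\to\sum_jt_j$.

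We also use
\begin{equation}\label{log}
x\leq-\ln(1-x)\leq\frac{x}{1-x},\quad 0\leq x<1,
\end{equation}
which is immediate from $-\ln(1-x)=\sum_{m\geq1}x^m/m$.

\section{A Tail-Ratio Approach for Characterizing the Accumulated Error}\label{sec:main}

In this section, we express the error through tail ratios and prove the main theorem. We then determine exactly when the error stays bounded.

\subsection{LDT-Type Tails: The Main Theorem}

\begin{defi}(Accumulated error \cite[Definition~3]{lichen})
The accumulated error at threshold $\alpha$ is
\begin{equation}
\vartheta(\alpha)=\sum_{k=0}^{\alpha-1}\left|\ln\varepsilon(k)-\ln\left(1-\sum_{i=0}^k\pi_i^{(\alpha)}\right)\right|.
\end{equation}
\end{defi}

By Eq.~\eqref{cens}, the censored tail at $k$ equals $\frac{\varepsilon(k)-\varepsilon(\alpha)}{1-\varepsilon(\alpha)}$, which is at most $\varepsilon(k)$ because $\varepsilon(k)\leq1$. The absolute values can therefore be dropped. Setting $j=\alpha-k$ gives
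\begin{equation}\label{key}
\vartheta(\alpha)=\sum_{j=1}^{\alpha}\ln\frac{1-\varepsilon(\alpha)}{1-\varepsilon(\alpha)/\varepsilon(\alpha-j)},
\end{equation}
in which every summand is nonnegative.

\begin{theorem}\label{thm:main}
Let $\theta>0$. Suppose that, for some real $b$ and some $p<1$,
\begin{equation}\label{ldt}
\varepsilon(k)=e^{-\theta k+bk^p}\quad\text{for all large }k,
\end{equation}
or, more generally, that
\begin{equation}\label{ratio}
\lim_{k\to\infty}\frac{\varepsilon(k)}{\varepsilon(k-1)}=e^{-\theta}.
\end{equation}
Then
\begin{equation}\label{limit}
\lim_{\alpha\to\infty}\vartheta(\alpha)=L(\theta):=-\sum_{j=1}^{\infty}\ln\left(1-e^{-j\theta}\right),
\end{equation}
and
\begin{equation}\label{bounds}
\frac{1}{e^{\theta}-1}\leq L(\theta)\leq\frac{1}{(e^{\theta}-1)(1-e^{-\theta})}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Eq.~\eqref{ldt} implies Eq.~\eqref{ratio}, since $k^p-(k-1)^p=O(k^{p-1})\to0$.

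Put $r=e^{-\theta}$ and fix $\rho\in(r,1)$. Consecutive terms of the positive sequence $\varepsilon(k)/\rho^k$ have a ratio tending to $r/\rho<1$, so the sequence eventually decreases to $0$. For all large $\alpha$, its term at $\alpha$ is therefore no larger than any earlier term, that is,
\begin{equation}\label{dom}
\frac{\varepsilon(\alpha)}{\varepsilon(\alpha-j)}\leq\rho^j,\quad 1\leq j\leq\alpha.
\end{equation}
Hence the $j$-th summand of Eq.~\eqref{key}, taken as $0$ for $j>\alpha$, is at most $-\ln(1-\rho^j)\leq\rho^j/(1-\rho)$, which is summable.

For fixed $j$, the left side of Eq.~\eqref{dom} is a product of $j$ consecutive tail ratios and tends to $r^j$. Since $\varepsilon(\alpha)\to0$, the $j$-th summand tends to $-\ln(1-r^j)$. Dominated convergence gives Eq.~\eqref{limit}.

Finally, Eq.~\eqref{log} gives $r^j\leq-\ln(1-r^j)\leq r^j/(1-r)$. Summing over $j$, with $\sum_{j\geq1}r^j=1/(e^\theta-1)$, yields Eq.~\eqref{bounds}.
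\end{IEEEproof}

Theorem~\ref{thm:main} contains \cite[Theorem~2]{lichen} in full. That theorem assumes the formula in Eq.~\eqref{ldt}, with a nonpositive exponent, at every $k$. It asserts the upper bound in Eq.~\eqref{bounds} for all $p<1$, the lower bound in Eq.~\eqref{bounds} for $p=0$, and the lower bound $0$ for $p\neq0$. We now see that the limit depends on neither $b$ nor $p$, so the stronger lower bound holds in every case.

\begin{rem}\label{rem:compare}
The estimate in \cite[Appendix~B]{lichen} uses $e^{b(k^p-\alpha^p)}>1$, which for $1\leq k<\alpha$ requires $bp<0$. The tail $\varepsilon(k)=e^{-k+\sqrt{k}/2}$ meets the hypotheses of \cite[Theorem~2]{lichen} but violates this inequality. The proof above covers such tails with no extra work.
\end{rem}

\begin{rem}\label{rem:euler}
The quantity $e^{L(\theta)}$ is Euler's generating function for integer partitions, evaluated at $e^{-\theta}$. A classical estimate for this function \cite[Ch.~14]{apostol} thus applies. Expanding the logarithms, summing over $j$, and using $e^{m\theta}-1\geq m(e^\theta-1)$, we get
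\begin{equation}\label{euler}
L(\theta)=\sum_{m=1}^{\infty}\frac{1}{m(e^{m\theta}-1)}\leq\frac{\pi^2/6}{e^{\theta}-1}.
\end{equation}
The lower bound in Eq.~\eqref{bounds} is therefore accurate within a factor of $1.645$ for every $\theta>0$.
\end{rem}

\subsection{General Tails: A Criterion for Bounded Error}

Eq.~\eqref{key} is also informative when Eq.~\eqref{ratio} fails. Its first summand alone decides whether the error stays bounded.

\begin{theorem}\label{thm:crit}
Suppose that $\varepsilon(k)>0$ for all $k$. Then
\begin{equation}
\limsup_{\alpha\to\infty}\vartheta(\alpha)<\infty
\iff
\limsup_{k\to\infty}\frac{\varepsilon(k)}{\varepsilon(k-1)}<1.
\end{equation}
Moreover, if $\varepsilon(k)/\varepsilon(k-1)\to1$, then $\vartheta(\alpha)\to+\infty$.
\end{theorem}

\begin{IEEEproof}
The argument is given in Appendix~\ref{app:crit}.
\end{IEEEproof}

\begin{rem}
The LDT property $k^{-1}\ln\varepsilon(k)\to-\theta$ is not by itself enough for a bounded error. Let $\pi_k=ce^{-\theta k}$ for odd $k$ and $\pi_k=ce^{-\theta k}/(k+1)$ for even $k$, where $c$ normalizes the distribution. Then $\varepsilon(k)$ lies between two positive multiples of $e^{-\theta k}$. However, $\varepsilon(k)/\varepsilon(k-1)=1-\pi_k/\varepsilon(k-1)$ tends to $1$ along even $k$, so $\vartheta(\alpha)$ is unbounded.
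\end{rem}

\section{Applying the Tail-Ratio Approach to EVT-Type Tails}\label{sec:evt}

In this section, we treat the two EVT models of \cite{lichen}. Their tails are written there with an approximation sign. We interpret this sign as asymptotic equivalence, which includes exact equality for large $k$. Below, $\xi\geq0$ is the shape parameter and $\sigma>0$ is the scale parameter. For $y\geq0$, we write
\begin{equation}\label{g}
g(y)=\begin{cases}
(1+\xi y/\sigma)^{-1/\xi}, & \xi>0,\\
e^{-y/\sigma}, & \xi=0.
\end{cases}
\end{equation}

\begin{coro}\label{cor:evt}
Suppose that the queue has a generalized Pareto tail, $\varepsilon(k)\sim\eta\,g(k-d)$ with $\eta>0$ and $d$ real, or a generalized extreme value (GEV) tail, $\varepsilon(k)\sim1-e^{-g(k-\mu)}$ with $\mu$ real.
\begin{itemize}
\item If $\xi>0$, then $\vartheta(\alpha)\to+\infty$.
\item If $\xi=0$, then $\vartheta(\alpha)\to L(1/\sigma)$, which obeys Eq.~\eqref{bounds} with $\theta=1/\sigma$.
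\end{itemize}
\end{coro}

\begin{IEEEproof}
The argument is given in Appendix~\ref{app:evt}.
\end{IEEEproof}

The generalized Pareto case gives both assertions of \cite[Theorem~3]{lichen}. The GEV case gives the assertion of \cite[Theorem~4]{lichen} for $\xi>1$, but it contradicts the other three upper bounds of that theorem, as the next two remarks explain.

\begin{rem}
For GEV tails, \cite[Theorem~4]{lichen} bounds the limit by $\sigma^2/\xi$ when $0<\xi<1$ and by $\sigma+\sigma^2$ when $\xi=1$. By Corollary~\ref{cor:evt}, the limit is infinite in both cases. The discrepancy arises in \cite[Eq.~(95)]{lichen}, where $\alpha$ is divided by a quantity of order $1/\alpha$. That quotient grows like $\alpha^2$ and does not converge.
\end{rem}

\begin{rem}
For $\xi=0$, the upper bound in \cite[Theorem~4]{lichen} equals $e^{\mu/\sigma}/(e^{1/\sigma}-1)$. The true limit does not depend on $\mu$. It strictly exceeds $1/(e^{1/\sigma}-1)$, because the first inequality in Eq.~\eqref{log} is strict for $x>0$. The stated bound therefore fails for every $\mu\leq0$. By Eq.~\eqref{euler}, it is valid for $\mu\geq\sigma\ln(\pi^2/6)$.
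\end{rem}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} compares the exact limit with the bounds in Eq.~\eqref{bounds}. Both bounds are close to the limit when $\theta$ is large. When $\theta$ is small, the upper bound grows like $\theta^{-2}$, whereas $L(\theta)$ has order $\theta^{-1}$ by Remark~\ref{rem:euler}.

\begin{table}[t]
\centering
\caption{The limiting error and the bounds in Eq.~\eqref{bounds}}
\label{tab}
\begin{tabular}{cccc}
\toprule
$\theta$ & \textbf{Lower bound} & $L(\theta)$ & \textbf{Upper bound}\\
\midrule
$0.1$ & $9.508$ & $14.375$ & $99.917$\\
$0.5$ & $1.541$ & $2.004$ & $3.918$\\
$1$ & $0.582$ & $0.684$ & $0.921$\\
$2$ & $0.157$ & $0.167$ & $0.181$\\
\bottomrule
\end{tabular}
\end{table}

The divergence in Corollary~\ref{cor:evt} can be checked on $\varepsilon(k)=1/(k+1)$, which fits both EVT models with $\xi=\sigma=\eta=1$ and $d=\mu=0$. The $j$-th summand of Eq.~\eqref{key} is then $\ln(\alpha/j)$, so $\vartheta(\alpha)=\ln(\alpha^\alpha/\alpha!)\sim\alpha$.

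\section{Conclusion}\label{sec:con}

We derived the main error bound of Li and Chen by passing to the limit term by term in a single sum. If the ratio of consecutive tail probabilities tends to $e^{-\theta}$ with $\theta>0$, the accumulated error tends to $L(\theta)$. If the ratio tends to one, as it does for both EVT models with positive shape parameter, the error diverges. Like the error bounds in \cite{lichen}, these results concern the exact censored chain. The additional error from replacing that chain by computable stochastic bounds is not addressed here.

\appendices

\section{Proof of Theorem~\ref{thm:crit}}\label{app:crit}

If the upper limit of the tail ratio is less than $1$, choose $\rho$ strictly between it and $1$. Then $\varepsilon(k)/\rho^k$ again eventually decreases to $0$, so Eq.~\eqref{dom} holds for all large $\alpha$. For these $\alpha$, Eqs.~\eqref{key} and \eqref{log} give $\vartheta(\alpha)\leq\rho/(1-\rho)^2$.

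Conversely, keeping only $j=1$ in Eq.~\eqref{key} gives
\begin{equation}
\vartheta(\alpha)\geq\ln\left(1-\varepsilon(\alpha)\right)-\ln\left(1-\frac{\varepsilon(\alpha)}{\varepsilon(\alpha-1)}\right).
\end{equation}
The first term tends to $0$. Thus $\vartheta(\alpha)\to+\infty$ along any sequence of thresholds $\alpha\to\infty$ on which the tail ratio tends to $1$. Since the ratio never exceeds $1$, both remaining claims follow.

\section{Proof of Corollary~\ref{cor:evt}}\label{app:evt}

Since $g(y)\to0$ as $y\to\infty$, we have $1-e^{-g(k-\mu)}\sim g(k-\mu)$. In either model, Eq.~\eqref{g} therefore gives
\begin{equation}
\lim_{k\to\infty}\frac{\varepsilon(k)}{\varepsilon(k-1)}
=\lim_{y\to\infty}\frac{g(y)}{g(y-1)}
=\begin{cases}
1, & \xi>0,\\
e^{-1/\sigma}, & \xi=0.
\end{cases}
\end{equation}
Theorem~\ref{thm:crit} settles the first case, and Theorem~\ref{thm:main} settles the second.

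\begin{thebibliography}{9}

\bibitem{ec}
D.~Wu and R.~Negi, ``Effective capacity: A wireless link model for support of quality of service,'' \emph{IEEE Trans. Wireless Commun.}, vol.~2, no.~4, pp.~630--643, 2003.

\bibitem{haan}
L.~de~Haan and A.~Ferreira, \emph{Extreme Value Theory: An Introduction}. New York, NY, USA: Springer, 2006.

\bibitem{review}
J.~Kuntz, P.~Thomas, G.-B.~Stan, and M.~Barahona, ``Stationary distributions of continuous-time Markov chains: A review of theory and truncation-based approximations,'' \emph{SIAM Rev.}, vol.~63, no.~1, pp.~3--64, 2021.

\bibitem{zhao}
Y.~Q.~Zhao and D.~Liu, ``The censored Markov chain and the best augmentation,'' \emph{J. Appl. Probab.}, vol.~33, no.~3, pp.~623--629, 1996.

\bibitem{lichen}
L.~Li and W.~Chen, ``A tractable approach for queueing analysis on buffer-aware scheduling,'' arXiv:2412.18812, first posted Dec. 2024.

\bibitem{norris}
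J.~R.~Norris, \emph{Markov Chains}. Cambridge, U.K.: Cambridge Univ. Press, 1997.

\bibitem{rudin}
W.~Rudin, \emph{Real and Complex Analysis}, 3rd~ed. New York, NY, USA: McGraw-Hill, 1987.

\bibitem{apostol}
T.~M.~Apostol, \emph{Introduction to Analytic Number Theory}. New York, NY, USA: Springer, 1976.

\end{thebibliography}

\end{document}
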